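# Gaussian Decay of Confusion Matrices for Optimal Worst-Class Certified Robustness of Smoothed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed classifiers often certify some classes far worse than others. Jin et al. (2025) reduce this disparity by regularizing the principal eigenvalue of a confusion matrix. We ask how much of the worst-class loss is forced by the number of classes, whatever the base classifier.

Take $K$ classes located at points that are at least $\Delta$ apart, and smooth with Gaussian noise of level $\sigma$. We show that all classes can be certified at a radius of order $\Delta^2/(\Delta+\sigma\sqrt{\ln K})$, in every dimension and at every noise level. This order is optimal whenever $\sigma\le K\Delta/\sqrt{\ln K}$. It remains valid for classes of up to $n$ points when $\Delta\gtrsim\sigma\sqrt{\ln n}$.

The guarantee follows from a structural theorem. Every finite set of points admits a base classifier whose confusion matrix under noise decays, relative to its diagonal, like a Gaussian in the distance. The rate of decay is an absolute constant.

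## 1 Introduction

Randomized smoothing turns any base classifier into one with a certified $\ell_2$ radius by taking a plurality vote over noisy inputs (Lecuyer et al., 2019; Cohen et al., 2019). Like adversarial training (Xu et al., 2021), it treats classes unevenly. Decision regions can shrink under smoothing, and training with noise need not repair them (Mohapatra et al., 2021).

Jin et al. (2025) study this problem through the confusion matrix. They relate its principal eigenvalue to the worst-class error and regularize it during training. Their analysis concerns the generalization of a given network. It leaves open what any training method could hope to reach:

> *When the classes are separated and the noise level is fixed, how large a radius can be certified for the worst class, and how does it depend on the number of classes?*

For small noise, a union bound gives the answer. On $m$ points with separation $\Delta\gtrsim\sigma\sqrt{\ln m}$, the nearest-point rule is accurate under noise and certifies a radius of order $\Delta$. Below this separation, every base classifier may be wrong on almost all noisy inputs. A plurality vote can still succeed, because the correct class only has to beat each rival separately. The difficulty is to arrange this for all classes at once, with a margin that survives as classes are added.

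Our contributions are as follows.

- We construct, for any points $x_1,\dots,x_m$, a base classifier under which the vote for $i$ at $x_j$ is at most $\exp(-c\|x_i-x_j\|^2/\sigma^2)$ times the vote for $j$. The constant $c$ is absolute. We also show that no bound of this kind holds for general families of distributions.
- We deduce that the optimal worst-class certified radius has order $\Delta^2/(\Delta+\sigma\sqrt{\ln K})$, with a converse that covers all base classifiers. The separation we require depends on the size of a class and not on the number of classes.

## 2 Preliminaries

A base classifier is a measurable map $f:\mathbb R^d\to\{1,\dots,K\}$, with $K\ge2$. A network defines one through its largest output, with ties broken by index. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\xi,\xi_1,\xi_2,\dots$ for independent samples from it, and $\Psi$ for the standard normal CDF.

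**Randomized smoothing.** Let $v\sim\mathcal N(0,\sigma^2I)$, and let $p_i(x)=\mathbb P(f(x+v)=i)$ be the vote share of class $i$. For a labelled point $(x,y)$, set
$$R_f(x,y)=\frac\sigma2\Big(\Psi^{-1}\big(p_y(x)\big)-\Psi^{-1}\big(\max_{i\ne y}p_i(x)\big)\Big).$$
The smoothed classifier $\arg\max_ip_i$ predicts $y$ on the open ball of radius $R_f(x,y)$ around $x$ (Cohen et al., 2019). We work throughout with exact vote shares.

**Confusion matrix under noise.** When class $j$ is a single point $x_j$, we put $G_{ij}=p_i(x_j)$. If every column of $G$ has its unique maximum on the diagonal, the smoothed classifier makes no errors, so its off-diagonal confusion matrix and the principal eigenvalue of that matrix vanish. The radius measures the strength of these maxima.

**Classical tools.** Let $U_\theta g(z)=\mathbb E\,g(\theta z+\sqrt{1-\theta^2}\,\xi)$.

**Theorem 2.1.**

(a) (Brascamp & Lieb, 1976; Otto & Villani, 2000.) *Let $d\nu=e^{-V}d\gamma$ be a probability measure with $V$ smooth and convex. Then $\mathrm{Var}_\nu(g)\le\mathbb E_\nu\|\nabla g\|^2$ for smooth $g$, and $W_2^2(\mu,\nu)\le2D_{\rm KL}(\mu\|\nu)$ for every probability measure $\mu$.*

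(b) (Prékopa, 1973.) *A convolution of log-concave functions is log-concave.*

(c) (Borell, 1982; reverse hypercontractivity from exponent $0$ to $-2$.) *If $Q>0$ and $\theta^2=1/3$, then $\big(\mathbb E_\gamma(U_\theta Q)^{-2}\big)^{1/2}\le\exp(-\mathbb E_\gamma\ln Q)$.*

(d) (Dvoretzky et al., 1951.) *Given finitely many nonatomic input laws and a randomized classifier with finitely many labels, some deterministic classifier has the same output distribution under each law.*

## 3 Worst-class radius bound for smoothed classifiers

Our first result controls every entry of the confusion matrix by the diagonal entry in its column.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every dimension $d$, every $\sigma>0$ and all distinct $x_1,\dots,x_m\in\mathbb R^d$, some base classifier with labels $1,\dots,m$ satisfies*
$$G_{ij}\le\exp\Big(-c\,\frac{\|x_i-x_j\|^2}{\sigma^2}\Big)\,G_{jj}\qquad\text{for all }i,j.$$
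*It can be taken to be a two-layer ReLU network with biases.*

*Remark.* The proof gives $c=10^{-8}$, which we have not tried to optimize. Two distant points show that $c\le1/8$ is necessary.

Our second result answers the question of Sec. 1.

**Theorem 3.2.** *There are absolute constants $c_1,C_1,C_2>0$ for which the following hold.*

(i) *Let $\mathcal S$ be a finite labelled set with $K$ classes and at most $n$ points per class. Let $\Delta(x)>0$ be the distance from $x$ to the nearest point with another label. For every $\sigma>0$, some two-layer ReLU base classifier $f$ satisfies*
$$R_f(x,y)\ge c_1\,\frac{\Delta(x)^2}{\Delta(x)+\sigma\sqrt{\ln K}}$$
*simultaneously at all $(x,y)\in\mathcal S$ with $\Delta(x)\ge C_1\sigma\sqrt{\ln n}$. For $n=1$ this includes every point.*

(ii) *Let $K\ge2$ and $\sigma\le K\Delta/\sqrt{\ln K}$. In a suitable dimension there are $K$ points, one per class and pairwise at least $\Delta$ apart, such that every base classifier $f$ has*
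$$\min_jR_f(x_j,j)\le C_2\,\frac{\Delta^2}{\Delta+\sigma\sqrt{\ln K}}.$$

*Remark.* The function $R_f(\cdot,y)$ is 1-Lipschitz (Salman et al., 2019). Part (i) therefore extends to any distribution whose inputs lie within $\varepsilon$ of certified points with the same label, at a cost of $\varepsilon$ in the radius.

### 3.1 Proof for Theorem 3.1

We first build a randomized classifier. Given $z\sim\mathcal N(x_j,\sigma^2I)$, draw independent $g_1,\dots,g_5\sim\mathcal N(0,5\sigma^2I)$ with average $\bar g$. The vectors $z_k=z+g_k-\bar g$ are independent with law $\mathcal N(x_j,5\sigma^2I)$.

Divide all lengths by $\sigma\sqrt5$, so that $z_1,\dots,z_5\sim\mathcal N(x_j,I)$, and write $\delta_{ij}=\|x_i-x_j\|$ in the new units. With $\theta=1/\sqrt3$, replace $z_5$ by the noisier observation
$$\tilde z=\theta z_5+\sqrt{1-\theta^2}\,\xi\sim\mathcal N(\theta x_j,I).$$

Let $\varphi_i$ and $\tilde\varphi_i$ be the densities of $\mathcal N(x_i,I)$ and $\mathcal N(\theta x_i,I)$. For a probability vector $\pi$, put $q=\sum_k\pi_k\varphi_k$, $\tilde q=\sum_k\pi_k\tilde\varphi_k$, and
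$$S_{ij}=\int\frac{\varphi_i\varphi_j}{q},\qquad \tilde S_{ij}=\int\frac{\tilde\varphi_i\tilde\varphi_j}{\tilde q},\qquad\alpha_i=\sqrt{S_{ii}},\qquad\beta_i=\sqrt{\tilde S_{ii}}.$$
At $x_j$, a label drawn from the posterior given $z_1$ equals $i$ with probability $\pi_iS_{ij}$. If $\pi_i\propto1/\alpha_i$, Cauchy–Schwarz already puts the maximum of each column on the diagonal. However, it gives no rate of decay.

To measure the slack in Cauchy–Schwarz, define
$$Q_i(z)=\frac{q(x_i+z)}{\varphi_i(x_i+z)}=\sum_k\pi_ke^{\langle x_k-x_i,z\rangle-\delta_{ik}^2/2},\qquad d\nu_i=\frac{d\gamma}{\alpha_i^2Q_i}.$$
Then $\nu_i$ is a probability measure, and $\ln Q_i$ is smooth, convex and Lipschitz. The slack is small in directions where $\nu_i$ is narrow. The next lemma supplies a rejection test that detects shifts in those directions.

**Lemma 3.3.** *Let $d\nu=e^{-V}d\gamma$ be a probability measure with $V$ smooth, convex and Lipschitz. Set*
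$$\Gamma=D_{\rm KL}(\gamma\|\nu),\qquad\Lambda(h)=\ln\int e^{\langle h,z\rangle}d\nu(z),\qquad J(h)=\tfrac12\Lambda(2h)-\Lambda(h).$$
*There is a function $\tau:(\mathbb R^d)^3\to[0,1]$ such that $T(h)=\mathbb E\,\tau(h+\xi_1,h+\xi_2,h+\xi_3)$ satisfies $T(0)\ge e^{-\Gamma/4}/30$ and, for all $h$,*
$$H(h):=e^{-J(h)}\frac{T(h)}{T(0)}\le\min\Big\{e^{-\min(\|h\|^2,1)/36},\ 4e^{-\|h\|^2/216}\Big\}.$$

**Sketch of proof.** *A quadratic test built from the covariance of $\nu$ handles short shifts. A truncated likelihood ratio, applied once with each sign, handles long shifts. The transport inequality bounds the cost of both tests in terms of $\Gamma$. App. A gives the full proof.* □

Write $\Gamma_i,J_i,\tau_i,T_i,H_i$ for these objects when $\nu=\nu_i$. A rejected label has to be replaced, and we draw the replacement from the posterior given $\tilde z$. The next lemma shows that the cost $\Gamma_i$ of the test is also a lower bound on the information lost in passing to $\tilde z$.

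**Lemma 3.4.** *For every $\pi$ and all $i,j$,*
$$S_{ij}=\alpha_i\alpha_je^{-J_i(x_j-x_i)},\qquad\beta_i\le e^{-\Gamma_i/2}\alpha_i,\qquad\tilde S_{ij}\le\min\big\{\beta_i\beta_j,\ e^{-\delta_{ij}^2/48}\alpha_i\alpha_j\big\}.$$

**Sketch of proof.** *Reverse hypercontractivity bounds a third moment at the higher noise level by a relative entropy at the lower one. Hölder's inequality converts the spare moment into decay. App. B gives the full proof.* □

We now combine the two stages.

> **Algorithm 1: Randomized base classifier**
>
> **Parameters:** a probability vector $\pi$ and a vector $r\in[\frac12,1]^m$. Set $\eta=1/100$ and $t_i=\eta\sqrt{\beta_i/(r_i\alpha_i)}$.
>
> 1. Propose label $i$ with probability $\pi_i\varphi_i(z_1)/q(z_1)$.
> 2. Output it with probability $\dfrac{t_i}{T_i(0)}\,\tau_i(z_2-x_i,z_3-x_i,z_4-x_i)$.
> 3. Otherwise output label $k$ with probability $\pi_k\tilde\varphi_k(\tilde z)/\tilde q(\tilde z)$.

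The two lemmas give $t_i/T_i(0)\le30\sqrt2\,\eta<1/2$. So step 2 is well defined, and the probability $r_j'$ of reaching step 3 at $x_j$ lies in $[\frac12,1]$.

**Choice of parameters.** Define
$$u_i=\sqrt{\alpha_i},\qquad w_i=\sqrt{r_i\beta_i}\le u_i,\qquad N_i=(\eta u_i^3+w_i^3)^{1/3},\qquad\pi_i'=\frac{\lambda w_i}{\beta_iN_i},$$
where $\lambda>0$ makes $\pi'$ a probability vector.

The map $(\pi,r)\mapsto(\pi',r')$ is continuous on the product of the closed simplex and $[\frac12,1]^m$. Indeed, $|\ln Q_i(z)|\le C(1+\|z\|)$ uniformly in $\pi$. Dominated convergence therefore applies to all the integrals above and to the explicit formula (7) for $\tau_i$. By Brouwer's theorem we can fix parameters with $\pi'=\pi$ and $r'=r$.

**The confusion matrix.** Put $H_{ij}=H_i(x_j-x_i)$ and $\rho_{ij}=\tilde S_{ij}/(\beta_i\beta_j)\le1$. Both equal $1$ when $i=j$. Independence of the five observations and Lem. 3.4 give
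$$G_{ij}=\pi_it_i\alpha_i\alpha_jH_{ij}+r_j\pi_i\beta_i\beta_j\rho_{ij}=\frac\lambda{N_i}\big(\eta u_iu_j^2H_{ij}+w_iw_j^2\rho_{ij}\big).$$
In particular $G_{jj}=\lambda N_j^2$, so
$$\frac{G_{ij}}{G_{jj}}=\frac{\eta u_iu_j^2H_{ij}+w_iw_j^2\rho_{ij}}{N_iN_j^2}.\tag{1}$$
Hölder's inequality and $w_i\le u_i$ yield
$$\eta u_iu_j^2+w_iw_j^2\le N_iN_j^2\le(1+\eta)u_iu_j^2.\tag{2}$$

Lem. 3.3 gives $1-H_{ij}\ge\min(\delta_{ij}^2,1)/37$. Hence (1) and (2) imply
$$\frac{G_{ij}}{G_{jj}}\le1-\frac{\eta}{1+\eta}(1-H_{ij})\le\exp\Big(-\frac{\min(\delta_{ij}^2,1)}{3737}\Big).\tag{3}$$
The geometric mean of the two bounds on $\tilde S_{ij}$ gives $w_iw_j\rho_{ij}\le u_iu_je^{-\delta_{ij}^2/96}$. Since $N_iN_j^2\ge\eta u_iu_j^2$, we also have
$$\frac{G_{ij}}{G_{jj}}\le H_{ij}+\eta^{-1}e^{-\delta_{ij}^2/96}\le104\,e^{-\delta_{ij}^2/216}.\tag{4}$$
Use (3) when $\delta_{ij}^2\le1100$ and (4) otherwise. In both cases the ratio is at most $\exp(-2\cdot10^{-7}\delta_{ij}^2)$. In the original units, this is the claimed bound with constant $4\cdot10^{-8}$.

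**Passing to a network.** Thm. 2.1(d) gives a deterministic classifier with the same matrix $G$. With $c=10^{-8}$, the finitely many off-diagonal inequalities are strict, so they survive small changes of $G$.

Two-layer ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). By Lusin's theorem, they approximate the one-hot encoding of our classifier in probability under all the laws $\mathcal N(x_j,\sigma^2I)$ at once. A sufficiently close network satisfies the theorem. □

### 3.2 Proof for Theorem 3.2

Apply Thm. 3.1 to the distinct points of $\mathcal S$, and replace each output by the class of the corresponding point. Take $C_1=\sqrt{2/c}$ and $\kappa=c\Delta(x)^2/(2\sigma^2)$. If $\Delta(x)\ge C_1\sigma\sqrt{\ln n}$, then for every $i\ne y$,
$$p_i(x)\le ne^{-2\kappa}p_y(x)\le e^{-\kappa}p_y(x).$$
In particular $p_y(x)\ge1/K$.

Let $s=\sqrt{2(\kappa+\ln K)}$. The tail bound $\Psi(-s)\le e^{-s^2/2}$ gives $\Psi^{-1}(e^{-\kappa}p_y(x))\ge-s$. On $[-s,\infty)$ we have $(\ln\Psi)'\le1+s$. Therefore
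$$R_f(x,y)\ge\frac\sigma2\cdot\frac{\kappa}{1+\sqrt{2(\kappa+\ln K)}}.$$
This has the order stated in (i). Approximating by a network as before costs at most a factor of two.

For (ii), we arrange the classes along many parallel lines. Crowding between the lines forces most classes to have a polynomially small vote share. Along each line, a convexity inequality forces the average log-ratio of the two leading shares to be $O(\Delta^2/\sigma^2)$. App. C gives the full argument. □

## 4 Examples

Here $e_1,e_2,\dots$ are orthonormal vectors.

**Smooth training can lose a class.** Place $K$ classes at $0,\Delta e_1,\dots,\Delta e_{K-1}$, with $\Delta=2\sigma\sqrt{\ln K}$. The rule that minimizes the balanced error under noise picks the nearest point. At the origin, the correct class receives the share
$$\Psi(\sqrt{\ln K})^{K-1}=\exp(-K^{1/2-o(1)}),$$
which is below $1/K$ for large $K$. The worst-class accuracy of the smoothed classifier is then zero. Thm. 3.2 certifies every class at a radius of order $\Delta$.

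**The guarantee does not need accuracy under noise.** Place the classes at $\Delta e_1,\dots,\Delta e_K$ and take $\sigma=1$. Every base classifier satisfies
$$\sum_jG_{jj}\le\mathbb E\max_je^{\Delta\langle\xi,e_j\rangle-\Delta^2/2}\le\sqrt K\,e^{\Delta^2/2}.\tag{5}$$
The second step bounds the maximum by the root of the sum of squares. For fixed $\Delta$, the average accuracy under noise thus tends to zero polynomially in $K$. The radius guaranteed by Thm. 3.2 decays only as $1/\sqrt{\ln K}$.

**The condition on class size cannot be dropped.** Take the two classes $\{0\}$ and $\{\Delta e_1,\dots,\Delta e_n\}$, with $\sigma=1$. The uniform noisy mixture of the second class has $\chi^2$-divergence $(e^{\Delta^2}-1)/n$ from $\gamma$. Certifying all points at radius $R$ therefore forces
$$2\Psi(R)-1\le\tfrac12\sqrt{(e^{\Delta^2}-1)/n}.$$
At $\Delta^2=\frac12\ln n$ this gives $R=O(n^{-1/4})$.

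**Thm. 3.1 has no analogue for general distributions.** Let $I\subseteq[0,1)$ and $I'\subseteq[1,2)$ range over the dyadic intervals of length at least $2^{-L}$. Let $\mu_I$ be the uniform law on $I$, and put $P_{I,I'}=\frac12(\mu_I+\mu_{I'})$. These $K=(2^{L+1}-1)^2$ laws are pairwise at total variation distance at least $1/4$. Suppose that a partition $(A_i)$ satisfies $P_j(A_i)\le e^{-\kappa}P_j(A_j)$ for all $i\neq j$, with $\kappa>0$.

Put $F(\mu)=\max_i\mu(A_i)$, and let $W$ be the largest value of $F$ on the uniform laws of these intervals. By symmetry, assume that it is attained at some $I'\subseteq[1,2)$. Then $W/2\le F(P_{I,I'})\le W$ for every $I$.

Each $P_{I,I'}$ is the average of the two laws obtained by halving $I$. Evaluating them on the cell of $P_{I,I'}$ shows that one half raises $F$ by a factor of at least $e^\kappa$. After $L$ halvings we obtain $e^{\kappa L}\le2$. Hence $\kappa=O(1/\ln K)$, although the separation is constant.

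## 5 Related work

Morvant et al. (2012) introduced PAC-Bayesian bounds for the norm of a confusion matrix. Jin et al. (2025) applied this approach to smoothed classifiers, and Zhu et al. (2026) to long-tailed recognition. Mohapatra et al. (2021) analysed the shrinking of decision regions, of which our first example is an instance. Emmanouilidis et al. (2026) derive certificates from approximate Gaussian mixture structure. These works analyse or train particular classifiers, whereas Thm. 3.2 optimizes over all base classifiers.

For finite families of Gaussian means, Krishnamurthy (2016) studies the minimax probability of error. Identification codes (Ahlswede & Dueck, 1989) remain useful when reliable decoding is impossible, but they allow decision sets to overlap. A base classifier must partition the space.

The closest earlier results concern fair division. A column of $G$ peaks on the diagonal exactly when an agent with valuation $\mathcal N(x_j,\sigma^2I)$ envies no other decision region. Favier & Calders (2024) discuss the general correspondence between classification and cake cutting. Weller (1985) proved that efficient envy-free partitions exist. Barbanel (1996) obtained strict preferences for linearly independent measures, which already implies that some positive radius is attainable when each class is a point.

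Chèze & Amodei (2017) made Barbanel's theorem quantitative using the Gram matrix $S$ with equal weights. Their gap is additive and depends on the inverse of that matrix. Gagushin et al. (2025) obtain envy-free allocations from dissimilarity of valuations. The gap in Thm. 3.1 is multiplicative and does not depend on the number of agents. By the last example of Sec. 4, no theorem about general measures can deliver such a gap from total variation separation alone.

Several ingredients of our proof are standard. These include splitting a Gaussian observation into independent copies and choosing weights by a fixed point. Our uses of Cauchy–Schwarz and of Hölder's inequality in (2) are those behind the spherical and pseudospherical scoring rules (see Gneiting & Raftery, 2007). To our knowledge, the rejection test and Thms. 3.1 and 3.2 are new.

## 6 Conclusion

For separated point classes, smoothing never forces any class to be misclassified. The number of classes limits the worst-class certified radius only through the order $\Delta^2/(\Delta+\sigma\sqrt{\ln K})$. The gain over the nearest-point rule arises when classes are numerous and each has few prototypes.

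Our result is an existence theorem with poor constants. We do not bound the network width or the cost of estimating vote shares. We also do not determine the optimal order when $\sigma>K\Delta/\sqrt{\ln K}$.

## References

- Ahlswede, R. and Dueck, G. Identification via channels. *IEEE Trans. Inf. Theory*, 1989.
- Barbanel, J. Super envy-free cake division and independence of measures. *J. Math. Anal. Appl.*, 1996.
- Borell, C. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Chèze, G. and Amodei, L. How to cut a cake with a Gram matrix. arXiv:1707.02871, 2017.
- Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dvoretzky, A., Wald, A., and Wolfowitz, J. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.
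- Emmanouilidis, K. et al. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352, 2026.
- Favier, M. and Calders, T. Cherry on the cake: fairness is NOT an optimization problem. arXiv:2406.16606, 2024.
- Gagushin, E., Mertzanidis, M., and Psomas, A. On the existence of fair allocations for goods and chores under dissimilar preferences. arXiv:2511.03810, 2025.
- Gneiting, T. and Raftery, A. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- Jin, G., Huang, T., Mu, R., and Huang, X. Principal eigenvalue regularization for improved worst-class certified robustness of smoothed classifiers. arXiv:2503.17172, 2025.
- Krishnamurthy, A. Minimax structured normal means inference. *ISIT*, 2016.
- Lecuyer, M. et al. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- Leshno, M., Lin, V., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
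- Mohapatra, J. et al. Hidden cost of randomized smoothing. *AISTATS*, 2021.
- Morvant, E., Koço, S., and Ralaivola, L. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. *ICML*, 2012.
- Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- Salman, H. et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- Weller, D. Fair division of a measurable space. *J. Math. Econ.*, 1985.
- Xu, H. et al. To be robust or to be fair: towards fairness in adversarial training. *ICML*, 2021.
- Zhu, Z. et al. Confusion-aware spectral regularizer for long-tailed recognition. arXiv:2603.16732, 2026.

## A Proof for Lemma 3.3

Let $Z\sim\nu$ have covariance $\Sigma$. By Thm. 2.1(a), $\Sigma\preceq I$, and there is a coupling of $Z$ with $\xi\sim\gamma$ such that
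$$\mathbb E\|Z-\xi\|^2\le2\Gamma.\tag{6}$$

Fix $h$ and let $k(s)=\frac{d^2}{ds^2}\Lambda(sh)$. This is the variance of $\langle h,Z\rangle$ under the tilt of $\nu$ by $e^{s\langle h,z\rangle}$. Thm. 2.1(a) applies to every such tilt, so $0\le k(s)\le\|h\|^2$.

Let $X$ be $\langle h,Z\rangle$ centred under the tilt. The same theorem gives $\mathrm{Var}(X^2)\le4\|h\|^2k(s)$, and hence
$$|k'(s)|=|\mathrm{Cov}(X^2,X)|\le2\|h\|\,k(s).$$
Since $\Lambda(0)=0$, Taylor's formula gives, for $a>0$,
$$J(h)=\frac12\int_0^2\min(s,2-s)\,k(s)\,ds,\qquad\Lambda(ah)+\Lambda(-ah)=\int_{-a}^a(a-|s|)\,k(s)\,ds.$$

**Short shifts.** Let $A=\frac18(I-\Sigma^{1/2})^2$, and define
$$\chi(h)=\mathbb E\,e^{-(h+\xi)^\top A(h+\xi)/2}=\det(I+A)^{-1/2}\,e^{-h^\top A(I+A)^{-1}h/2}.$$
In an eigenbasis of $\Sigma$, the standard deviations of the coordinates of $Z$ and $\xi$ differ by at most the $L^2$ distance between those coordinates. So (6) gives $\operatorname{tr}(I-\Sigma^{1/2})^2\le2\Gamma$. Using also $A\preceq I/8$, we obtain
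$$\chi(0)\ge e^{-\operatorname{tr}A/2}\ge e^{-\Gamma/8},\qquad\frac{\chi(h)}{\chi(0)}\le e^{-\|(I-\Sigma^{1/2})h\|^2/18}.$$

If $\|h\|\le1$, then $k(s)\ge k(0)e^{-2s}$ for $s\ge0$. Therefore
$$J(h)\ge\frac{k(0)}2\Big(\frac{1-e^{-2}}2\Big)^2\ge\frac{\|\Sigma^{1/2}h\|^2}{18}.$$
Since $h=\Sigma^{1/2}h+(I-\Sigma^{1/2})h$, it follows that
$$J(h)+\frac{\|(I-\Sigma^{1/2})h\|^2}{18}\ge\frac{\|h\|^2}{36}\qquad(\|h\|\le1).$$
Both terms on the left are nondecreasing along rays from the origin, the first because $\Lambda$ is convex. Thus, for all $h$,
$$e^{-J(h)}\frac{\chi(h)}{\chi(0)}\le e^{-\min(\|h\|^2,1)/36}.$$

**Long shifts.** Take $a=1/6$. Let $\nu_a$ be the law of $aZ+\sqrt{1-a^2}\,\xi_1$, with $\xi_1$ independent of $(Z,\xi)$. Its density with respect to $\gamma$ is $g=U_a(e^{-V})$, which is log-concave by Thm. 2.1(b).

Replacing $Z$ by $\xi$ in this construction produces $\gamma$. Joint convexity of relative entropy and (6) therefore give
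$$D_{\rm KL}(\nu_a\|\gamma)\le\frac{a^2\,\mathbb E\|Z-\xi\|^2}{2(1-a^2)}\le\frac\Gamma{35}.$$
Because $t\ln t\ge-1/e$, we have $\mathbb E_{\nu_a}(\ln g)_+\le\Gamma/35+1/e$. With $B=e^{1+\Gamma/16}$, Markov's inequality yields $\nu_a(g>B)\le1/2$.

Set $\tau_0=\min(1,g/B)$ and $\psi(h)=\mathbb E\,\tau_0(h+\xi)$. Then
$$\psi(0)\ge\frac{\nu_a(g\le B)}B\ge\frac1{2B},\qquad\psi(h)\le\frac{\mathbb E\,g(h+\xi)}B=\frac1B\,e^{\Lambda(ah)-a^2\|h\|^2/2}.$$
The function $\psi$ is log-concave, so $\psi(h)\psi(-h)\le\psi(0)^2$. Moreover $J(h)\ge\int_0^a\frac s2k(s)\,ds$, and $0\le k\le\|h\|^2$ gives
$$\Lambda(ah)+\Lambda(-ah)-J(h)\le\int_{-a}^0(a+s)k(s)\,ds+\int_0^a\Big(a-\frac{3s}2\Big)k(s)\,ds\le\Big(\frac{a^2}2+\frac{a^2}3\Big)\|h\|^2.$$
Consequently
$$e^{-J(h)}\frac{\psi(h)\psi(-h)}{\psi(0)^2}\le4e^{-a^2\|h\|^2/6}=4e^{-\|h\|^2/216}.$$

**The test.** Define
$$\tau(z,z',z'')=\tau_0(z)\,\tau_0(-z')\,e^{-z''^\top Az''/2}.\tag{7}$$
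Then $T(h)=\psi(h)\psi(-h)\chi(h)$, and $T(0)\ge e^{-\Gamma/4}/(4e^2)\ge e^{-\Gamma/4}/30$. Each of the factors $\psi(h)\psi(-h)$ and $\chi(h)$ is largest at $h=0$. The short-shift and long-shift estimates therefore both bound $H(h)$. □

## B Proof for Lemma 3.4

Let $h=x_j-x_i$, and let $\Lambda_i$ be the function $\Lambda$ of $\nu_i$. Since $\varphi_j(x_i+z)=\varphi_i(x_i+z)\,e^{\langle h,z\rangle-\|h\|^2/2}$,
$$S_{ij}=\alpha_i^2e^{\Lambda_i(h)-\|h\|^2/2},\qquad\alpha_j^2=\alpha_i^2e^{\Lambda_i(2h)-\|h\|^2}.$$
These two identities give the first claim.

Applying $U_\theta$ to each exponential in $Q_i$ shows that $U_\theta Q_i(z)=\tilde q(\theta x_i+z)/\tilde\varphi_i(\theta x_i+z)$. Hence
$$\beta_i^2=\mathbb E_\gamma(U_\theta Q_i)^{-1},\qquad E_i:=\int\frac{\tilde\varphi_i^3}{\tilde q^2}=\mathbb E_\gamma(U_\theta Q_i)^{-2}.$$
By definition, $\Gamma_i=\ln\alpha_i^2+\mathbb E_\gamma\ln Q_i$. Jensen's inequality and Thm. 2.1(c) give
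$$\beta_i^2\le E_i^{1/2}\le e^{-\mathbb E_\gamma\ln Q_i}=\alpha_i^2e^{-\Gamma_i}.$$
This proves the second claim and shows that $E_i^{1/4}\le\alpha_i$.

The bound $\tilde S_{ij}\le\beta_i\beta_j$ is Cauchy–Schwarz. Finally, $\int\sqrt{\tilde\varphi_i\tilde\varphi_j}=e^{-\theta^2\delta_{ij}^2/8}$. Hölder's inequality with exponents $2,4,4$ then gives
$$\tilde S_{ij}=\int(\tilde\varphi_i\tilde\varphi_j)^{1/4}\Big(\frac{\tilde\varphi_i^3}{\tilde q^2}\Big)^{1/4}\Big(\frac{\tilde\varphi_j^3}{\tilde q^2}\Big)^{1/4}\le e^{-\theta^2\delta_{ij}^2/16}(E_iE_j)^{1/4}\le e^{-\delta_{ij}^2/48}\alpha_i\alpha_j.\qquad\square$$

## C Proof for Theorem 3.2(ii)

Rescale so that $\sigma=1$ and put $\ell=\ln K$. The hypothesis becomes $\sqrt\ell\le K\Delta$. Let $K_0$ be a sufficiently large absolute constant.

Two points of different classes at distance $\Delta$ cannot both have radius above $\Delta/2$. This proves the claim when $\Delta^2\ge\ell/8$ or $K\le K_0$, since then $\sqrt\ell=O(\Delta)$. Assume from now on that $\Delta^2<\ell/8$ and $K>K_0$.

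**The configuration.** Let
$$L=\min\big\{\lceil\sqrt\ell/\Delta\rceil,\ \lfloor(K-1)/2\rfloor\big\},\qquad M=\lfloor K/(2L+1)\rfloor.$$
Then $\sqrt\ell/3\le L\Delta\le2\sqrt\ell$ and $ML\ge K/6$. With orthonormal $e_0,\dots,e_M$, place one class at each point
$$x_{l,k}=\Delta(le_0+e_k),\qquad-L\le l\le L,\quad1\le k\le M.$$
Place any remaining classes so that the separation is preserved.

Suppose that $f$ certifies every class at radius at least $R>0$. At $x_{l,k}$, let $a_{l,k}\ge1/K$ be the share of the correct class. Let $\kappa_{l,k}>0$ be the logarithm of its ratio to the largest other share.

**Most shares are small.** The decision regions are disjoint, so $\sum a_{l,k}$ is at most the integral of the pointwise maximum of the Gaussian densities. This integral factors. The coordinate along $e_0$ contributes at most $1+2L\Delta$, and the other coordinates are bounded as in (5). Thus
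$$\sum_{l,k}a_{l,k}\le(1+2L\Delta)\sqrt M\,e^{\Delta^2/2}\le(1+4\sqrt\ell)K^{9/16}\le K^{5/8}.$$

Call a point exceptional if $a_{l,k}>K^{-1/4}$. There are at most $K^{7/8}\le ML/2$ exceptional points. At every other point, $\Psi^{-1}(a_{l,k})\le-\sqrt\ell/2$, because $\Psi(-\sqrt\ell/2)=K^{-1/8+o(1)}$.

The two leading shares differ by at least $2R$ on the $\Psi^{-1}$ scale, and $(\ln\Psi)'(t)\ge-t$. Hence
$$\kappa_{l,k}\ge R\sqrt\ell\qquad\text{at every non-exceptional point.}\tag{8}$$

**The ratios are small on average.** The geometric mean of the Gaussian densities centred at $x_{l-1,k}$ and $x_{l+1,k}$ equals $e^{-\Delta^2/2}$ times the density centred at $x_{l,k}$. Integrate this identity over the decision region of class $(l,k)$ and apply Cauchy–Schwarz. For $|l|<L$ we obtain
$$e^{-\Delta^2}a_{l,k}^2\le p_{(l,k)}(x_{l-1,k})\,p_{(l,k)}(x_{l+1,k})\le e^{-\kappa_{l-1,k}-\kappa_{l+1,k}}\,a_{l-1,k}\,a_{l+1,k}.$$

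Take logarithms, multiply by $L-|l|$, and sum over $l$. The weights sum to $L^2$, and the second differences telescope to
$$\ln a_{L,k}+\ln a_{-L,k}-2\ln a_{0,k}\le2\ell.$$
Summing over $k$ as well gives
$$\sum_{k=1}^M\sum_{|l|<L}(L-|l|)(\kappa_{l-1,k}+\kappa_{l+1,k})\le M(L^2\Delta^2+2\ell)\le19\,ML^2\Delta^2.$$

The coefficients on the left total $2ML^2$, and each point carries a coefficient of at most $2L$. The exceptional points therefore carry at most $ML^2$ in all. By (8), the left side is at least $ML^2R\sqrt\ell$. We conclude that
$$R\le\frac{19\Delta^2}{\sqrt\ell}\le\frac{38\Delta^2}{\Delta+\sqrt\ell}.\qquad\square$$
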